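\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mre}{\mathbf{M}}
\newcommand{\povm}{\mathcal{P}o}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Least Favorable Priors for Separable and Block Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum minimax theorem applies to every closed convex class of measurements. We ask how the least favorable priors depend on the class. We answer this for the estimation of a $d$-level state from $n$ copies under relative entropy loss, when measurements are separable across blocks of $n^{\beta}$ copies. For all $d$ and $\beta$, we determine the exact constant in the minimax value, which is of order $(\log n)/n$, and the spectra on which least favorable priors concentrate. For separable measurements these spectra form a staircase: more than $0.42d-1$ of the eigenvalues decay as pairwise different powers of $n$. Blocks with some $\beta<1$ attain the constant of unrestricted measurements if and only if $d$ is $2$, $3$, $4$ or $6$.
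\end{abstract}

\section{Introduction}

An experimenter who estimates a quantum state can seldom measure all copies jointly. Tanaka's quantum minimax theorem~\cite{Tanaka} takes this into account. It identifies the minimax value with the largest Bayes risk within any closed convex class of POVMs. That paper names separable measurements as an example of such a class, and quantum relative entropy as an example of a loss. It does not describe the priors at which the Bayes risk is largest.

A smaller class can only raise the minimax value. Does it also change which states are hardest to estimate, and if so, into what? We study this question for the full model on $\mathbf{C}^d$, with $d$ fixed and the number $n$ of copies large. Our classes consist of the POVMs that are separable across blocks of $\lfloor n^\beta\rfloor$ copies. They run from separable measurements ($\beta=0$) to all measurements ($\beta=1$). We prove the following.
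\begin{enumerate}[(i)]
\item The minimax value is $(\Gamma_d(\beta)+o(1))(\log n)/n$, where $\Gamma_d(\beta)$ is the maximum of an explicit function of the exponents of the eigenvalues. Least favorable priors exist and concentrate on the maximizers (Theorems~\ref{th:value} and~\ref{th:lfp}).
\item For separable measurements the maximizer is unique. Between $d/2$ and $1+d/\sqrt3$ eigenvalues are of order $n^{o(1)}$, and each of the others has an exponent of its own (Theorem~\ref{th:sep}).
\item The constant $\Gamma_d(\beta)$ is piecewise linear in $\beta\in(0,1]$. It reaches the unrestricted value at some $\beta<1$ exactly when $d\in\{2,3,4,6\}$ (Theorem~\ref{th:block}).
\end{enumerate}

A pair of qubits ($d=4$) already shows what happens. In the table, eigenvalues are given up to factors $n^{o(1)}$, and $n^{-1}$ stands for ``$n^{-1}$ or smaller''.
\[
\begin{array}{l|l|c}
\text{class} & \text{least favorable spectrum} & \Gamma_4(\beta)\\ \hline
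\beta=0 & (1,\ 1,\ n^{-5/9},\ n^{-1}) & 28/3\\
0<\beta<1/2 & (1,\ n^{-\beta},\ n^{-\beta},\ n^{-1}) & 5-2\beta\\
1/2<\beta\le1 & (1,\ 1,\ n^{-1},\ n^{-1}) & 4
\end{array}
\]
Here is the informal reason. For eigenvalues $\lambda_i\gg\lambda_j$, estimating the matrix element $(i,j)$ with efficiency $t_{ij}\le1$ costs $\log(\lambda_i/\lambda_j)/(nt_{ij})$. If a block typically contains many copies in level $i$, then $t_{ij}=1$ is possible. All the other levels $i<j$ must share one budget, $\sum_i t_{ij}\le1$. Optimal sharing produces square roots of $\log(\lambda_i/\lambda_j)$. The square root has infinite slope at zero, so the adversary can gain by pulling small eigenvalues apart.

We turn to earlier work. Classically, the minimax value is asymptotic to $(d-1)/(2n)$~\cite{BS}. Least favorable priors for quantum relative entropy were studied for a fixed measurement, for covariant models and for a single qubit in~\cite{KMK,QTF}. Ferrie and Blume-Kohout~\cite{FBK} showed that nonadaptive Pauli tomography has minimax risk at least of order $n^{-1/2}$. Acharya and Gu\c{t}\u{a}~\cite{AG} found the order $(\log n)/n$ for qubits. Flammia and O'Donnell~\cite{FO} showed that accuracy $\epsilon$ is reached with $\tilde O(d^3/\epsilon)$ copies measured one at a time, or $\tilde O(d^2/\epsilon)$ copies measured jointly. For unrestricted measurements, a matching logarithmic lower bound up to constants is announced in~\cite{Senge}, and the pure state model is solved exactly in~\cite{HDW}. To our knowledge, neither the constants nor the least favorable spectra were known for the restricted classes $\beta<1$ on the full model. These classes are our subject, and $\beta=1$ is included as the benchmark.

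Block measurements are well understood for trace distance. There, blocks of order $d^2$ copies attain the unrestricted rate up to a universal constant~\cite{CLL,PSW,KLMR,NZ}. Relative entropy behaves differently: for each fixed $\beta<1$ our constant is of order $d^3$, against $d^2$ at $\beta=1$.

Several tools are borrowed. The lower bound follows Gill and Massar~\cite{GM} in combining a Fisher information inequality with the van Trees inequality~\cite{GL}. Related inequalities for blocks appear in~\cite{KLMR,NZ}. The upper bound uses adaptive localization in the spirit of~\cite{FO,CHLLS}, and random purification~\cite{TWZ}, which was brought into tomography in~\cite{PSTW}. What we add is an information inequality that distinguishes the scales of the spectrum, and a measurement that attains it at all scales at once.

Section~\ref{sec:pre} collects known facts and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:value} determines the minimax value, and Section~\ref{sec:lfp} the least favorable priors. The lemmas of Section~\ref{sec:value} are proved in the Appendix.

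\section{Preliminary}\label{sec:pre}

In matrix formulas a scalar $t$ stands for $tI$. A norm or inner product of matrices without a subscript is that of Hilbert and Schmidt. For $A\ge0$ and $B>0$, put
\[
D(A\|B)=\Tr(A\log A-A\log B-A+B).
\]
The Hessian of $\Tr X\log X$ at $B$ is the Bogoliubov--Kubo--Mori inner product
\[
\langle X,Y\rangle_B=\int_0^\infty \Tr X(B+t)^{-1}Y(B+t)^{-1}\,\rmd t
\]
on Hermitian matrices. If $B=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d$, then $\|X\|_B^2=\sum_{i,j}w_{ij}|X_{ij}|^2$. Here $w_{ij}=\log(s_i/s_j)/(s_i-s_j)$, read as $1/s_i$ when $s_i=s_j$. For $i\le j$ we have
\begin{equation}\label{eq:w}
\log(s_i/s_j)\le s_iw_{ij}\le1+\log(s_i/s_j),\qquad s_jw_{ij}\le1 .
\end{equation}
As a function of $B$, $\|X\|_B^2$ is decreasing and homogeneous of degree $-1$. Hence Taylor's formula gives, for $\sigma>0$ and $\gamma>0$,
\begin{align}
A,B\ge\sigma/\gamma\ &\Longrightarrow\ D(A\|B)\le\tfrac{\gamma}{2}\|A-B\|_\sigma^2,\label{eq:up}\\
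A,B\le\gamma\sigma\ &\Longrightarrow\ D(A\|B)\ge\tfrac1{2\gamma}\|A-B\|_\sigma^2.\label{eq:down}
\end{align}

We identify $\mathbf C^d\otimes\mathbf C^d$ with the $d\times d$ matrices. A unit vector $A$ then purifies $AA^*$.

\begin{proposition}[\cite{TWZ}; see \cite{PSTW}, Theorem 1.1]\label{pr:pur}
For every $N$ there is a quantum channel which, for every state $\rho$, maps $\rho^{\otimes N}$ to the average of $|\sqrt\rho\,U\rangle\langle\sqrt\rho\,U|^{\otimes N}$ over a Haar unitary $U$.
\end{proposition}

We also use standard properties of coherent states in Fock space (see, e.g., \cite{Holevo}). The coherent state with amplitude $\alpha$ is $e^{-\|\alpha\|^2/2}\bigoplus_N\alpha^{\otimes N}/\sqrt{N!}$. It factorizes over any orthogonal decomposition of the modes. A beam splitter turns it into independent coherent states with amplitudes $\sqrt\delta\,\alpha$ and $\sqrt{1-\delta}\,\alpha$. Heterodyne measurement returns $\alpha$ plus a standard complex Gaussian vector. Counting the particles and measuring each one with a POVM $\{E_x\}$ gives independent Poisson counts with means $\langle\alpha,E_x\alpha\rangle$.

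\section{The decision problem}\label{sec:problem}

\subsection{Classes of POVMs and risk functions}

Fix $d\ge2$ and $\beta\in[0,1]$. The parameter space and the decision space are both the set $\cS$ of states on $\mathbf C^d$. The model is $\rho\mapsto\rho^{\otimes n}$. The loss is $D(\rho\|\hat\rho)$, which is $+\infty$ unless the range of $\hat\rho$ contains that of $\rho$. Divide the copies into consecutive blocks of size $k=\lfloor n^\beta\rfloor$, the last block possibly being shorter.

\begin{definition}
The class $\povm_n^\beta$ consists of the POVMs $\Mre$ on $\cS$ such that every $M(B)$ is a sum of tensor products of positive operators on the blocks.
\end{definition}

Such sums form a closed cone, so $\povm_n^\beta$ is closed and convex. It contains every procedure that measures the blocks one after another and adapts to earlier outcomes. The risk, the minimax value and the Bayes risk are
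\begin{gather*}
R_\Mre(\rho)=\int D(\rho\|\hat\rho)\,\Tr\rho^{\otimes n}M(\rmd\hat\rho),\\
V_n^\beta=\inf_{\Mre\in\povm_n^\beta}\sup_\rho R_\Mre(\rho),\qquad
\psi_n^\beta(\pi)=\inf_{\Mre\in\povm_n^\beta}\int R_\Mre\,\rmd\pi .
\end{gather*}
A prior is \emph{least favorable} if it maximizes $\psi_n^\beta$. The quantum minimax theorem~\cite{Tanaka} gives $V_n^\beta=\sup_\pi\psi_n^\beta(\pi)$. Our proofs need only the trivial inequality $\ge$.

\subsection{Spectral exponents}

Let $\cA=\{a\in\mathbf R^d:0=a_1\le a_2\le\dots\le a_d\le1\}$.

\begin{definition}
If $\rho$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, its \emph{spectral exponents} $a^{(n)}(\rho)\in\cA$ are
\[
a^{(n)}_i(\rho)=\min\{1,\ \log(\lambda_1/\lambda_i)/\log n\}.
\]
\end{definition}

For a nondecreasing real vector $a$ of any length and an integer $m\ge0$, put
\[
\Phi_m(a)=\sum_j\Big\{\sum_{i<j,\ i\le m}(a_j-a_i)+\Big(\sum_{m<i<j}\sqrt{a_j-a_i}\Big)^2\Big\}.
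\]
This function is continuous, translation invariant and homogeneous of degree one in $a$. It is nonincreasing in $m$.

\begin{definition}
For $a\in\cA$ and real $\beta$, let $F_\beta(a)=\Phi_m(a)$ with $m=\#\{i:a_i<\beta\}$. Let $\Gamma_d(\beta)=\max_{\cA}F_\beta$, and let $\cA_\beta$ be the set of maximizers.
\end{definition}

The count $m$ is lower semicontinuous in $(\beta,a)$, so $F_\beta(a)$ is upper semicontinuous in $(\beta,a)$. Therefore the maximum exists, and for every nonempty compact $\mathcal B\subseteq\cA$,
\begin{equation}\label{eq:usc}
\limsup_{\delta\downarrow0}\ \max_{\mathcal B}F_{\beta-2\delta}\le\max_{\mathcal B}F_\beta .
\end{equation}

\section{The minimax value}\label{sec:value}

\begin{theorem}\label{th:value}
For every $d\ge2$ and $\beta\in[0,1]$,
\[
\lim_{n\to\infty}\frac n{\log n}V_n^\beta=\lim_{n\to\infty}\frac n{\log n}\sup_\pi\psi_n^\beta(\pi)=\Gamma_d(\beta).
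\]
\end{theorem}

This follows from \eqref{eq:usc} and Propositions~\ref{pr:low} and~\ref{pr:up} below.

\subsection{Lower bound}

Fix $a\in\cA$ with $a_d<1$, and an integer $m$ such that
\begin{equation}\label{eq:cases}
m=\beta=0,\qquad\text{or}\qquad m<d\text{ and }a_{m+1}>\beta,\qquad\text{or}\qquad m=d .
\end{equation}
Let $\Lambda=\diag(\lambda_i)$ be the state with $\lambda_i\propto n^{-a_i}$. For a fixed $\theta>0$ and complex parameters $|z_{ij}|\le\theta/\sqrt n$ ($i<j$), define
\[
A=\Lambda^{1/2}+\sum_{i<j}z_{ij}|j\rangle\langle i|,\qquad \rho_z=AA^*/\|A\|^2 .
\]
These states are invertible. We write $\partial_{ij}$ for the Wirtinger derivative $\partial/\partial z_{ij}$.

\begin{lemma}\label{lem:fisher}
Consider a finite POVM whose elements have rank one and are products over the blocks. Let $p_x(z)$ be its outcome probabilities on $\rho_z^{\otimes n}$, and let $J_{ij}=\sum_x|\partial_{ij}p_x|^2/p_x$. Then, uniformly in $z$ and in the POVM,
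\[
J_{ij}\le n\quad(i<j),\qquad \sum_{i:\,m<i<j}J_{ij}\le(1+o(1))n\quad\text{for every }j.
\]
\end{lemma}

\begin{proposition}\label{pr:low}
For every $a\in\cA$, $\ \liminf_n\frac n{\log n}\sup_\pi\psi_n^\beta(\pi)\ge F_\beta(a)$.
\end{proposition}

\begin{proof}
Each $\Phi_m$ is continuous, and $F_1=\Phi_d$. So after a small change of $a$, it suffices to prove the bound $\Phi_m(a)$ under the assumptions $a_d<1$ and \eqref{eq:cases}.

Take the prior under which the $\sqrt n\,z_{ij}/\theta$ are independent with density proportional to $(1-|\zeta|^2)_+^2$. Its density $\varphi$ satisfies $\int|\partial_{ij}\varphi|^2/\varphi=nI_0/\theta^2$ for a finite constant $I_0$. Fix $\Mre\in\povm_n^\beta$, and let $\tilde\rho$ be the posterior mean of $\rho_z$ given the outcome $\hat\rho$. Then
\[
\E D(\rho_z\|\hat\rho)=\E D(\rho_z\|\tilde\rho)+\E D(\tilde\rho\|\hat\rho)\ge\E D(\rho_z\|\tilde\rho).
\]
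Since $n\lambda_d\to\infty$, we have $\Lambda^{-1/2}A=I+o(1)$. Hence $\rho_z\le(1+o(1))\Lambda$, and the same holds for $\tilde\rho$. Moreover, $(\rho_z)_{ji}/\sqrt{\lambda_i}=z_{ij}+o(n^{-1/2})$ for $i<j$. Let $\hat z_{ij}$ be a function of the outcome which takes finitely many values and lies within $1/n$ of $\tilde\rho_{ji}/\sqrt{\lambda_i}$. By \eqref{eq:down} and \eqref{eq:w},
\begin{equation}\label{eq:quad}
\frac n{\log n}\E D(\rho_z\|\hat\rho)\ge\sum_{i<j}(a_j-a_i)\,n\,\E|\hat z_{ij}-z_{ij}|^2-o(1),
\end{equation}
uniformly in $\Mre$.

The finite POVM that produces $\hat z$ has a refinement of the kind in Lemma~\ref{lem:fisher}. Integration by parts gives $\sum_x\int(\hat z_{ij}(x)-z_{ij})\,\partial_{ij}(\varphi p_x)=1$. The Cauchy--Schwarz inequality and $\sum_x\partial_{ij}p_x=0$ then give the van Trees inequality
\[
n\,\E|\hat z_{ij}-z_{ij}|^2\ge1/t_{ij},\qquad t_{ij}:=\E J_{ij}/n+I_0/\theta^2 .
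\]
By Lemma~\ref{lem:fisher}, both $t_{ij}$ and $\sum_{m<i<j}t_{ij}$ are at most $1+dI_0/\theta^2+o(1)$. For each $j$,
\[
\sum_{m<i<j}\frac{a_j-a_i}{t_{ij}}\ \cdot\sum_{m<i<j}t_{ij}\ \ge\Big(\sum_{m<i<j}\sqrt{a_j-a_i}\Big)^2 .
\]
So the right side of \eqref{eq:quad} is at least $\Phi_m(a)/(1+dI_0/\theta^2)-o(1)$. Let $n\to\infty$ and then $\theta\to\infty$.
\end{proof}

\subsection{Upper bound}

Fix $\delta\in(0,1/8]$ and let $n$ be large. Constants $c$ depend only on $d$, and constants $C$ only on $d$ and $\delta$. The procedure has three steps. The first locates the state at all scales down to $1/n$.

\begin{lemma}\label{lem:loc}
There is an adaptive single-copy measurement of the first $\lfloor\delta n\rfloor$ copies whose output is a matrix $\sigma$ with $1/n\le\sigma\le C$, and which has the following property. For every $\rho$, the least $T\ge1/n$ such that
\begin{equation}\label{eq:close}
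\pm(\sigma-\rho)\le\delta\rho+T
\end{equation}
satisfies $\E T^2\le C/n^2$.
\end{lemma}

The second step estimates the matrix elements in an eigenbasis of $\sigma$, with prescribed efficiencies.

\begin{lemma}\label{lem:est}
Let $\beta<1$ and $\sigma=\diag(s_i)$ with $s_1\ge\dots\ge s_d\ge1/n$. Put $m=0$ if $\beta=0$, and $m=\#\{i:s_i\ge(\log n)/k\}$ otherwise. Let numbers $t_{ij}\ge\delta/d$ ($i<j$) satisfy $t_{ij}=1$ for $i\le m$, and $\sum_{m<i<j}t_{ij}\le1$ for every $j$. Then the remaining copies can be measured block by block so as to produce a Hermitian matrix $\bar\rho$ with the following properties, whenever $\rho$ and $T\ge1/n$ satisfy \eqref{eq:close}.
\begin{enumerate}[(i)]
\item $n\,\E|\bar\rho_{ij}-\rho_{ij}|^2\le C(s_i+T)$ for $i\le j$.
\item If $T\le(\log n)/n$, then $n\,\E|\bar\rho_{ij}-\rho_{ij}|^2\le(1+c\delta)s_i/t_{ij}+C(s_j+T)$ for $i<j$.
\end{enumerate}
\end{lemma}

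The third step turns $\bar\rho$ into a state.

\begin{lemma}\label{lem:round}
From $\sigma\ge1/n$ and a Hermitian $\bar\rho$ one can compute a state $\hat\rho$ such that, whenever $\rho$ and $T\ge1/n$ satisfy \eqref{eq:close},
\[
D(\rho\|\hat\rho)\le\tfrac12(1+\delta)^2\|\bar\rho-\rho\|_\sigma^2+CnT^2 .
\]
\end{lemma}

\begin{proposition}\label{pr:up}
There are $\Mre_n\in\povm_n^\beta$ such that, uniformly in $\rho\in\cS$,
\[
\frac n{\log n}R_{\Mre_n}(\rho)\le F_{\beta-2\delta}\big(a^{(n)}(\rho)\big)+c\delta+o(1).
\]
\end{proposition}

\begin{proof}
For $\beta<1$ we prove the stronger bound with $F_{\beta-\delta}$. The case $\beta=1$ then follows by using the procedure for $1-\delta$.

Obtain $\sigma$ from Lemma~\ref{lem:loc}, diagonalize it, and put $\ell_i=\log(1/s_i)$. For each $j>m+1$, let $(g_{ij})_{m<i<j}$ be the probability vector proportional to $\sqrt{\ell_j-\ell_i}$, or any probability vector if these numbers all vanish. Put $t_{ij}=(1-\delta)g_{ij}+\delta/d$ for $m<i<j$, and $t_{ij}=1$ for $i\le m$. Then
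\[
\sum_{i<j}(\ell_j-\ell_i)/t_{ij}\le\Phi_m(\ell)/(1-\delta).
\]
Apply Lemmas~\ref{lem:est} and~\ref{lem:round}, and condition on the first step. Recall that $1/n\le s_i\le C$ and $1/n\le T\le nT^2$. By \eqref{eq:w}, the conditional risk is always at most $C(\log n)/n+CnT^2$. On the event $\mathcal G=\{T\le(\log n)/n\}$ it is at most
\[
(1+c\delta)\,\Phi_m(\ell)/n+CnT^2 .
\]
By Lemma~\ref{lem:loc}, $\E\,nT^2\le C/n$, and $\mathcal G$ fails with probability at most $C/(\log n)^2$.

It remains to bound $\Phi_m(\ell)$ on $\mathcal G$. Write $a=a^{(n)}(\rho)$. By \eqref{eq:close} and the monotonicity of eigenvalues, $(1-\delta)\lambda_i-T\le s_i\le(1+\delta)\lambda_i+T$. Thus $s_i$ and $\max\{\lambda_i,1/n\}$ agree within a factor $O(\log n)$, and $\ell_i/\log n=a_i+o(1)$ uniformly. In particular, $m\ge\#\{i:a_i<\beta-\delta\}$ for large $n$. Hence $\Phi_m(\ell)/\log n\le F_{\beta-\delta}(a)+o(1)$.
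\end{proof}

\begin{remark}
This procedure measures the blocks one after another. So Theorem~\ref{th:value} also holds for adaptive block measurements, and for adaptive single-copy measurements when $\beta=0$.
\end{remark}

\section{Least Favorable Priors}\label{sec:lfp}

\subsection{Existence and concentration}

The existence theorem of~\cite{Tanaka} assumes a continuous loss. Relative entropy is only lower semicontinuous, but a routine regularization covers it.

\begin{theorem}\label{th:lfp}
For every $n$ and $\beta$ there is a least favorable prior. If $\pi_n$ is any sequence of least favorable priors and $O$ is an open neighborhood of $\cA_\beta$ in $\cA$, then
\[
\pi_n\{\rho:a^{(n)}(\rho)\in O\}\to1 .
\]
\end{theorem}

\begin{proof}
Replacing the decision $\hat\rho$ by $(1-\epsilon)\hat\rho+\epsilon/d$ preserves the class and raises the loss by at most $-\log(1-\epsilon)$. It also makes the risk function continuous. So $\psi_n^\beta$ is an infimum of weakly continuous functions on the compact set of priors, and it attains its maximum.

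For the second claim we may assume $O\ne\cA$. By upper semicontinuity, $\max_{\cA\setminus O}F_\beta=\Gamma_d(\beta)-g$ for some $g>0$. Given $\epsilon>0$, take $\delta$ small in Proposition~\ref{pr:up}, and apply \eqref{eq:usc} to $\cA$ and to $\cA\setminus O$. This yields
\[
\frac n{\log n}\psi_n^\beta(\pi_n)\le\Gamma_d(\beta)+\epsilon-g\,\pi_n\{a^{(n)}\notin O\}+o(1).
\]
The left side tends to $\Gamma_d(\beta)$ by Theorem~\ref{th:value}, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Separable measurements}

\begin{theorem}\label{th:sep}
The set $\cA_0$ consists of a single point, which has the form
\[
0=a_1=\dots=a_r<a_{r+1}<a_{r+2}<\dots<a_d=1,\qquad \frac d2\le r\le1+\frac d{\sqrt3}.
\]
Moreover, $\max_{0\le p\le d}p^2(d-p)\le\Gamma_d(0)\le d^3/(3\sqrt3)$, where $p$ ranges over integers.
\end{theorem}

\begin{proof}
Here $F_0=\Phi_0=\sum_jg_j^2$ with $g_j=\sum_{i<j}\sqrt{a_j-a_i}$. By homogeneity, a maximizer has $a_d=1$. Expanding the squares writes $\Phi_0$ as a sum of linear functions and geometric means, all of which are concave. On the face $a_d=1$ this sum contains $2\sum_{1<i<d}\sqrt{1-a_i}$, which is strictly concave. Hence the maximizer $a$ is unique.

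Suppose that $0<a_p=a_{p+1}$. Add $\epsilon$ to $a_{p+1},\dots,a_d$. No difference $a_j-a_i$ decreases, and the cross term $2\sqrt{(a_{p+1}-a_1)(a_{p+1}-a_p)}$ grows by at least $2\sqrt{a_p\epsilon}$. Dividing the new vector by $1+\epsilon$ gives a point of $\cA$ with a larger value when $\epsilon$ is small. This is impossible, so the positive exponents are distinct.

If $r=d-1$, then $r\ge d/2$. Otherwise the derivative in $a_{r+1}$ vanishes, and therefore
\[
r^2=\sum_{j>r+1}\frac{g_j}{\sqrt{a_j-a_{r+1}}}\ge(r+1)(d-r-1).
\]
This forces $d-r-1<r$, that is, $r\ge d/2$. If $r\ge2$, the right derivative in $a_r$ is at most zero, so
\[
(r-1)^2\le\sum_{j>r}\frac{g_j}{\sqrt{a_j}}\le\sum_{j>r}(j-1)\le\frac{d^2-r^2}2 .
\]
Hence $3(r-1)^2\le d^2$, which also holds for $r=1$.

The vertices of $\cA$ have $p$ zeros followed by $d-p$ ones, and there $\Phi_0=p^2(d-p)$. This is the lower bound. For the upper bound, $\Phi_0(a)\le\sum_j(j-1)\sum_{i<j}(a_j-a_i)$. The right side is linear, and at a vertex it is at most $p(d^2-p^2)/2\le d^3/(3\sqrt3)$.
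\end{proof}

Thus under any least favorable priors the spectral exponents converge in probability to one staircase. For large $d$ we also get $0.148\,d^3\le\Gamma_d(0)\le0.193\,d^3$.

\subsection{Block measurements}

For integers $m\ge0$ and $l\ge1$, define the value of a concave program
\[
K(m,l)=\max\Big\{m\sum_jb_j+\Phi_0(b):\ 0\le b_1\le\dots\le b_l\le1\Big\}.
\]
Note that $K(0,d)=\Gamma_d(0)$.

\begin{theorem}\label{th:block}
For $0<\beta\le1$,
\begin{equation}\label{eq:lines}
\Gamma_d(\beta)=\max_{1\le m<d}\big\{\beta\,m(d-m)+(1-\beta)K(m,d-m)\big\}.
\end{equation}
In particular, $\Gamma_d(1)=\lfloor d^2/4\rfloor$ and $\Gamma_d(\beta)\ge(1-\beta)K(0,d-1)$. The equality $\Gamma_d(\beta)=\Gamma_d(1)$ holds for some $\beta<1$ if and only if $d\in\{2,3,4,6\}$. It holds precisely for
\[
\beta\ge0\ \ (d=2),\qquad\beta>0\ \ (d=3),\qquad\beta\ge\tfrac12\ \ (d=4),\qquad\beta\ge\tfrac{19}{24}\ \ (d=6).
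\]
\end{theorem}

\begin{proof}
If $a$ consists of $m$ zeros followed by the entries $\beta+(1-\beta)b_j$, then
\[
F_\beta(a)=\beta m(d-m)+(1-\beta)\Big(m\sum_jb_j+\Phi_0(b)\Big).
\]
This proves $\ge$ in \eqref{eq:lines}. Conversely, let $a\in\cA$ have $m$ entries below $\beta$. The function $\Phi_m$ is affine in $(a_2,\dots,a_m)$. So we can move these entries to a vertex of the simplex $0\le a_2\le\dots\le a_m\le\beta$ without decreasing it. The new vector has $m'\le m$ zeros and all its other entries are at least $\beta$. Since $\Phi_m\le\Phi_{m'}$, this proves $\le$. (If $m'=d$, the value is zero.)

Next we compute $K$ in small cases. Clearly $K(m,1)=m$, $K(0,2)=1$, and $K(m,2)=2m$ for $m\ge1$. For $l=3$, put $y_i=b_3-b_i$. Then
\begin{equation}\label{eq:three}
\Phi_0(b)=2y_1+2\sqrt{y_1y_2}\le3y_1+y_2 ,
\end{equation}
which gives $K(0,3)=4$ and $K(3,3)=9$.

In general a maximizer has $b_l=1$. For $l=q+2$, write $b=(x_1,\dots,x_q,1-u^2,1)$ and $X=\sum x_i$. The first $q$ terms of $\Phi_0(b)$ add up to at most $(q-1)^2X$. By the Cauchy--Schwarz inequality, the last two are at most $q^2(1-u^2)-qX$ and $(q+u)^2-qX$. Therefore
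\begin{equation}\label{eq:small}
m\sum_jb_j+\Phi_0(b)\le2m+2q^2+2qu-(m+q^2-1)u^2+\{m+(q-1)^2-2q\}X,
\end{equation}
with equality when $X=0$. Suppose that $m+(q-1)^2\le2q$ and $q\le m+q^2-1$. Then $X=0$ and $u=q/(m+q^2-1)$ are optimal, and
\[
K(m,q+2)=2m+2q^2+\frac{q^2}{m+q^2-1}.
\]
This covers the values $K(0,4)=\frac{28}3$, $K(0,5)=\frac{153}8$, $K(1,3)=5$, $K(2,3)=\frac{13}2$, $K(1,4)=11$, $K(2,4)=\frac{64}5$ and $K(1,5)=21$. Substituting in \eqref{eq:lines}, we obtain
\[
\begin{array}{c|c|l}
d&\Gamma_d(0)&\Gamma_d(\beta),\quad 0<\beta\le1\\ \hline
2&1&1\\
3&4&2\\
4&28/3&\max\{5-2\beta,\ 4\}\\
5&153/8&\max\{11-7\beta,\ (13-\beta)/2\}\\
6&\ge32&\max\{21-16\beta,\ (64-24\beta)/5,\ 9\}
\end{array}
\]
where the entry $\ge32$ comes from Theorem~\ref{th:sep}. This settles $d\le6$.

For $d\ge7$, put $m=\lfloor d/2\rfloor$ and $l=\lceil d/2\rceil$. It suffices to show that $K(m,l)>ml$, because then \eqref{eq:lines} and $\Gamma_d(0)\ge\Gamma_d(\beta)$ give $\Gamma_d(\beta)>ml$ for all $\beta<1$. The vector with $p=\lfloor l/2\rfloor$ zeros and $l-p$ ones has value $ml+p(\lfloor l^2/4\rfloor-m)$. This exceeds $ml$ for $d=7$ and for $d\ge9$. For $d=8$, the equality case of \eqref{eq:small} gives the value $16+4u-7u^2$, which exceeds $16$ for small $u>0$.
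\end{proof}

\begin{example}
For $\beta=0$, the computation above identifies the staircases
\[
(0,1),\qquad(0,0,1),\qquad(0,0,\tfrac59,1),\qquad(0,0,0,\tfrac{55}{64},1)
\]
in dimensions $2,3,4,5$. Now let $d=4$ and $0<\beta<1$. If $a_2<\beta$, then $F_\beta(a)=3a_4+a_3-a_2\le4$, with equality only at $(0,0,1,1)$. If $a_2\ge\beta$, then \eqref{eq:three} gives $F_\beta(a)\le5-2\beta$, with equality only at $(0,\beta,\beta,1)$. For $\beta=1$ we have $F_1(a)=3a_4+a_3-a_2$ on all of $\cA$. With Theorem~\ref{th:lfp}, this proves the table in the Introduction. In particular, the least favorable spectrum jumps at $\beta=1/2$.
\end{example}

\section{Concluding remarks}

Least favorable priors are often proposed as noninformative priors. Our results show that, in quantum estimation, such a prior depends strongly on the available measurements. For two qubits, the three classes in the Introduction lead to priors that are asymptotically mutually singular.

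We have determined the leading term of the risk and the spectra up to factors $n^{o(1)}$. Lower order terms remain open, and so does the choice among the points of $\cA_\beta$ when there are several. Blocks of a fixed size $k\ge2$ are not covered either. The jump of $\Gamma_3$ from $4$ to $2$ at $\beta=0$ suggests that this case has a structure of its own.

\appendix

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:fisher}}

Let $B=A/\|A\|$, so that $\rho_z=BB^*$. Fix $j$. For $i<j$, put
\[
Q_i=|j\rangle\langle i|,\qquad \dot B_i=(Q_i-\langle B,Q_i\rangle B)/\|A\| .
\]
Then $\partial_{ij}\rho_z=\dot B_iB^*$ and $\langle B,\dot B_i\rangle=0$. Since $1\le\|A\|^2=1+O(1/n)$, we also have $\|\dot B_i\|\le1$.

\emph{One block.} Consider a block of size $h\le k$, and let
\[
W_i=\sum_{t=1}^hB^{\otimes(t-1)}\otimes\dot B_i\otimes B^{\otimes(h-t)} .
\]
The summands are orthogonal, so $\|W_i\|^2\le h$. For a nonzero vector $v$, put $p=\langle v|\rho_z^{\otimes h}|v\rangle$, and let $u=(B^*)^{\otimes h}v/\sqrt p$, a unit vector. Then
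\begin{equation}\label{eq:one}
|\partial_{ij}p|^2/p=|\langle W_i^*v,u\rangle|^2\le\langle v|W_iW_i^*|v\rangle .
\end{equation}

Now let $m<i<j$. Obtain $B_0$ from $B$ by setting the columns $m+1,\dots,d$ to zero, and write $\|B_0\|^2=1-\eta$. We have $\eta=O(n^{-a_{m+1}})$. So by \eqref{eq:cases},
\[
\epsilon_n:=(k-1)\sup_z\eta+k/n\to0 .
\]
Define $W_i^0$ like $W_i$, with $B_0$ and $Q_i$ in place of $B$ and $\dot B_i$. Since $Q_iB_0^*=0$, for $m<i,i'<j$ we get
\[
W_i^0W_{i'}^{0*}=\delta_{ii'}\,\Omega,\qquad
\Omega=\sum_t(B_0B_0^*)^{\otimes(t-1)}\otimes|j\rangle\langle j|\otimes(B_0B_0^*)^{\otimes(h-t)} .
\]
Here $\|W_i^0\|^2=\Tr\Omega\le h$. Bessel's inequality gives
\[
\sum_{m<i<j}|\langle W_i^{0*}v,u\rangle|^2\le\langle v|\Omega|v\rangle .
\]
Next,
\[
\langle W_i^0,W_i\rangle=h\langle Q_i,\dot B_i\rangle(1-\eta)^{h-1}+h(h-1)\langle Q_i,B\rangle\langle B_0,\dot B_i\rangle(1-\eta)^{h-2},
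\]
where the second term is absent if $h=1$. We have $\langle Q_i,\dot B_i\rangle=1-O(1/n)$, and both $\langle Q_i,B\rangle$ and $\langle B_0,\dot B_i\rangle$ are $O(n^{-1/2})$. Hence $\Delta_i=W_i-W_i^0$ satisfies $\|\Delta_i\|^2=O(h\epsilon_n)$. With $\gamma=\sqrt{\epsilon_n}$, it follows that
\begin{equation}\label{eq:two}
\sum_{m<i<j}|\partial_{ij}p|^2/p\le\langle v|\Omega'|v\rangle,\qquad
\Omega'=(1+\gamma)\Omega+(1+\gamma^{-1})\sum_{m<i<j}\Delta_i\Delta_i^*,
\end{equation}
and $\Tr\Omega'\le(1+O(\gamma))h$.

\emph{All blocks.} Write the POVM elements as $|v_x\rangle\langle v_x|$ with $v_x=\bigotimes_bv_{x,b}$. Then $p_x=\prod_bp_{x,b}$. By completeness, $\sum_x\langle v_x|X|v_x\rangle=\Tr X$ for every operator $X$.

Expand $|\partial_{ij}p_x|^2/p_x$ as a double sum over the blocks. A term with $b\ne b'$ has the form $\langle v_x|X|v_x\rangle$, where $X$ is a tensor product with the traceless factor $\partial_{ij}\rho_z^{\otimes h}$. It therefore sums to zero over $x$. A term with $b=b'$ equals $(|\partial_{ij}p_{x,b}|^2/p_{x,b})\prod_{b''\ne b}p_{x,b''}$. By \eqref{eq:one}, its sum over $x$ is at most $\Tr W_iW_i^*\le h$. By \eqref{eq:two}, its sum over $x$ and over $m<i<j$ is at most $\Tr\Omega'$. The block sizes add up to $n$, which proves the lemma. \qed

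\subsection{A single-copy measurement}

Take orthonormal vectors $e_j$, at most $d$ of them, and numbers $t_{ij}\ge\delta/d$ with $\sum_{i<j}t_{ij}\le1$ for each $j$. Put $\chi=1+d\delta$. On the span of the $e_j$ we define a POVM $\{E_x\}$, with a Hermitian matrix $X(x)$ attached to each outcome. Entries of $X(x)$ that are not listed are zero.
\begin{itemize}
\item For $i<j$ and $\omega\in\{\pm1,\pm\sqrt{-1}\}$, take $E_x=\frac{t_{ij}}{4\chi}|v\rangle\langle v|$ with $v=e_j+\sqrt\delta\,\omega e_i$, and $X_{ij}=\overline{X_{ji}}=\chi\omega/(t_{ij}\sqrt\delta)$.
\item For each $j$, take $E_x=\frac\delta\chi|e_j\rangle\langle e_j|$ and $X_{jj}=\chi/\delta$.
\end{itemize}
The sum of these elements is diagonal and at most $I$. The remainder is one more outcome, with $X=0$. We have $\|X\|\le C$. Summing over $\omega$ shows that for every matrix $\tau\ge0$,
\begin{equation}\label{eq:single}
\begin{gathered}
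\sum_x\Tr(\tau E_x)X=\tau,\qquad\sum_x\Tr(\tau E_x)X_{jj}^2=\frac{\chi\tau_{jj}}\delta,\\
\sum_x\Tr(\tau E_x)|X_{ij}|^2=\frac{\chi}{t_{ij}}\Big(\tau_{ii}+\frac{\tau_{jj}}\delta\Big)\quad(i<j).
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:loc}}

We construct matrices $\sigma_l\ge0$ and random numbers $T_l\ge0$ with $\pm(\sigma_l-\rho)\le\delta\rho+T_l$. Start from $\sigma_0=0$ and $T_0=1$. In round $l$, work in an eigenbasis of $\sigma_{l-1}$, with eigenvalues $s_1\ge\dots\ge s_d$. Apply the measurement above, with $t_{ij}=1/d$, to $\nu=2^l$ copies. Let $\rho+\Delta$ be the average of the matrices $X$, and let $\sigma_l$ be its positive part. Clearly $\sigma_l\le C$.

We have $\rho_{ii}\le2(s_i+T_{l-1})$. An average of $\nu$ independent centered variables, bounded by $C$ and of variance at most $v$, has fourth moment at most $C(v^2/\nu^2+v/\nu^3)$. So by \eqref{eq:single} there is a random $\xi$, with $\E\xi^4\le C$ given the past, such that
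\[
|\Delta_{ij}|^2\le\xi^2(s_i+T_{l-1}+1/\nu)/\nu\qquad(i\le j).
\]
For any vector $y$, any $\gamma>0$ and $i\le j$, it follows that
\[
2|\Delta_{ij}||y_i||y_j|\le\gamma(s_i+T_{l-1}+1/\nu)|y_i|^2+\xi^2|y_j|^2/(\gamma\nu).
\]
Sum over $i\le j$, take $\gamma=\delta/(2d)$, and use $\sigma_{l-1}\le2\rho+T_{l-1}$. This gives
\[
\pm\Delta\le\delta\rho+T',\qquad T'=\delta T_{l-1}+C(1+\xi^2)/\nu .
\]
In particular $\rho+\Delta\ge-T'$, so $\rho+\Delta\le\sigma_l\le\rho+\Delta+T'$. We may thus take $T_l=2T'$. Since $\delta\le1/8$,
\[
(\E T_l^2)^{1/2}\le\tfrac14(\E T_{l-1}^2)^{1/2}+C2^{-l}.
\]
By induction, $(\E T_l^2)^{1/2}\le C2^{-l}$. Stop at the largest $l$ with $2^{l+1}\le\delta n$, and output $\sigma=\sigma_l+1/n$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

By \eqref{eq:close}, $\rho_{ii}\le(s_i+T)/(1-\delta)$. If $\beta=0$, average the matrices $X$ over the remaining copies. Both claims then follow from \eqref{eq:single}. From now on let $0<\beta<1$ and $\kappa=(1-\delta)k$.

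\emph{Reduction to a coherent state.} For each complete unused block, draw an independent Poisson number $N$ with mean $\kappa$. If some $N$ exceeds $k$, output $\bar\rho=0$. This has probability $o(n^{-2})$, so it adds $o(n^{-2})$ to the mean squared errors, which is negligible as $T\ge1/n$. We may therefore analyze the ideal procedure in which $N$ copies are always available.

Apply Proposition~\ref{pr:pur} to the $N$ copies and regard the output as a state in Fock space. Haar measure is invariant under scalar phases. Hence the average over $N$ is the mixture over $U$ of the coherent states with amplitude $\sqrt\kappa A$, where $A=\sqrt\rho\,U$. We condition on $U$. The rows $A_i$ of $A$ satisfy $A_iA_j^*=\rho_{ij}$. Let $A_H$ consist of the first $m$ rows and $A_L$ of the others.

\emph{The measurement of one block.} Below, $G$ and $G'$ are independent standard complex Gaussian matrices.
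\begin{enumerate}[(a)]
\item Heterodyne the first $m$ rows. After scaling, this gives $Y=A_H+G/\sqrt\kappa$. Let $P$ be the projection onto the row space of $Y$, so that $YP=Y$.
\item Decompose the other modes according to $A_L=A_LP+A_L(1-P)$. Pass the first part through a beam splitter and heterodyne the fraction $1-\delta$. This gives $Y'=(A_L+G'/\sqrt{(1-\delta)\kappa})P$.
\item There remain coherent states with amplitudes $\sqrt\kappa A_L(1-P)$ and $\sqrt{\delta\kappa}A_LP$. Measure the row index of each of their particles with the POVM in \eqref{eq:single}, built on $e_{m+1},\dots,e_d$ with the given $t_{ij}$. Let $Z_1$ and $Z_2$ be the two resulting sums of the matrices $X$.
\end{enumerate}
The estimate from this block is the Hermitian matrix
\[
\begin{pmatrix}YY^*-d/\kappa&YY'^*\\ Y'Y^*&Z_1/\kappa+Z_2/(\delta\kappa)\end{pmatrix}.
\]

\emph{Moments.} Since $YP=Y$, we have $YY'^*=Y(A_L+G'/\sqrt{(1-\delta)\kappa})^*$. Gaussian moments show that each entry $(i,j)$ with $i\le m$ and $i\le j$ is unbiased, with variance at most
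\[
\frac{\rho_{jj}}\kappa+\frac{\rho_{ii}+d/\kappa}{(1-\delta)\kappa}.
\]
Here $d/\kappa=o(s_i)$ by the definition of $m$.

Given $Y$, the lower right corner has mean $A_L(1-P)A_L^*+A_LPA_L^*=A_LA_L^*$, so it is unbiased too. The counts are Poisson. Hence the conditional variances of its entries are $1/\kappa$ times the second moments in \eqref{eq:single}, evaluated at
\[
\tau=A_L(1-P+P/\delta)A_L^* .
\]
This matrix satisfies
\begin{equation}\label{eq:tau}
\tau_{ii}\le\rho_{ii}/\delta,\qquad\tau_{ii}\le\rho_{ii}+\|A_iP\|^2/\delta .
\end{equation}

Let $\bar\rho$ be the average of the estimates over the blocks. There are at least $(1-\delta)n/k-2\ge(1-3\delta)n/\kappa$ of them, and they are independent and unbiased. This proves (i), and also (ii) for $i\le m$. By \eqref{eq:tau}, claim (ii) for $i>m$ follows once we show that
\begin{equation}\label{eq:leak}
\E\|A_iP\|^2\le c\delta^2s_i+CT\qquad\text{if }i>m\text{ and }T\le(\log n)/n .
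\end{equation}

\emph{Proof of \eqref{eq:leak}.} We may assume $m\ge1$. Let $S=\diag(s_1,\dots,s_m)$ and $\tilde Y=S^{-1/2}Y$. We have $T/s_m\le k/n\to0$, so \eqref{eq:close} gives $S^{-1/2}A_HA_H^*S^{-1/2}\ge4/5$ for large $n$. Also $\E\|S^{-1/2}G/\sqrt\kappa\|^2\le c/\log n$. Thus with probability $1-o(1)$ this noise has norm at most $(\log n)^{-1/4}$, and then $\tilde Y\tilde Y^*\ge1/2$. On that event, $P=\tilde Y^*(\tilde Y\tilde Y^*)^{-1}\tilde Y$ yields
\[
\|A_iP\|^2\le2\|\tilde YA_i^*\|^2\le4\sum_{h\le m}|\rho_{hi}|^2/s_h+o(1)\rho_{ii}.
\]
Off that event, $\|A_iP\|^2\le\rho_{ii}$. Finally, \eqref{eq:close} implies $\pm(\sigma-\rho)\le2(\delta\sigma+T)$, and the right side is diagonal. Therefore, for $h\le m<i$ and large $n$,
\[
|\rho_{hi}|^2\le4(\delta s_h+T)(\delta s_i+T)\le8\delta s_h(\delta s_i+T).
\]
Together with $\rho_{ii}\le2(s_i+T)$, these bounds give \eqref{eq:leak}. \qed

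\subsection{Proof of Lemma~\ref{lem:round}}

Let $B$ be the point nearest to $\bar\rho$, in the norm $\|\cdot\|_\sigma$, of the closed convex set $\{X:X\ge\sigma/(1+\delta)\}$. Put $\hat\rho=B/\Tr B$. Since $\log x\le x-1$, we have $D(\rho\|\hat\rho)\le D(\rho\|B)$.

By \eqref{eq:close}, the matrix $\rho'=\rho+T$ lies in the same convex set. Write $e=\|\bar\rho-\rho\|_\sigma$ and $f=T\|I\|_\sigma$. Then $f^2=T^2\,\Tr\sigma^{-1}\le dnT^2$. Projection onto a convex set is a contraction, so $\|B-\rho'\|_\sigma\le e+f$. Now
\[
D(\rho\|B)=D(\rho\|\rho')+D(\rho'\|B)+T\,\Tr(\log B-\log\rho').
\]
The first term is at most $dT\le dnT^2$. The second is at most $\frac12(1+\delta)(e+f)^2$ by \eqref{eq:up}. By the concavity of $\log\det$, the third is at most
\[
T\,\Tr\rho'^{-1}(B-\rho')=T\langle I,B-\rho'\rangle_{\rho'}\le(1+\delta)f(e+f).
\]
The total is at most $\frac12(1+\delta)(e+2f)^2+dnT^2$. Since $(e+2f)^2\le(1+\delta)e^2+Cf^2$, the lemma follows. \qed

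\begin{thebibliography}{99}
\bibitem{AG} A.~Acharya and M.~Gu\c{t}\u{a}, Minimax estimation of qubit states with Bures risk, arXiv:1708.04941.
\bibitem{BS} D.~Braess and T.~Sauer, Bernstein polynomials and learning theory, J. Approx. Theory \textbf{128} (2004), 187--206.
\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke, When does adaptivity help for quantum state learning?, FOCS 2023.
\bibitem{CLL} S.~Chen, J.~Li and A.~Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, STOC 2024.
\bibitem{FBK} C.~Ferrie and R.~Blume-Kohout, Minimax quantum tomography: the ultimate bounds on accuracy, arXiv:1503.03100.
\bibitem{FO} S.~T.~Flammia and R.~O'Donnell, Quantum chi-squared tomography and mutual information testing, arXiv:2305.18519.
\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli \textbf{1} (1995), 59--79.
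\bibitem{GM} R.~D.~Gill and S.~Massar, State estimation for large ensembles, Phys. Rev. A \textbf{61} (2000), 042312.
\bibitem{HDW} M.~Hayashi, A.~Dasgupta and N.~A.~Warsi, Haar-Bayesian pure-state prediction under relative-entropy loss: arbitrary-effect reduction and global optimality, arXiv:2609.10072.
\bibitem{Holevo} A.~S.~Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.
\bibitem{KMK} T.~Koyama, T.~Matsuda and F.~Komaki, Minimax estimation of quantum states based on the latent information priors, Entropy \textbf{19} (2017), 618.
\bibitem{NZ} A.~Nayak and X.~Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.
\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.
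\bibitem{PSW} A.~Pelecanos, J.~Spilecki and J.~Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, preprint, 2025.
\bibitem{QTF} M.~Quadeer, M.~Tomamichel and C.~Ferrie, Minimax quantum state estimation under Bregman divergence, arXiv:1808.08984.
\bibitem{Senge} S.~Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Section 10.30.66.
\bibitem{Tanaka} F.~Tanaka, Quantum minimax theorem, arXiv:1410.3639.
\bibitem{TWZ} E.~Tang, J.~Wright and M.~Zhandry, Conjugate queries can help, preprint, 2025.
\end{thebibliography}

\end{document}
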